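\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\II}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\tbrho}{\widetilde{\bm{\rho}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
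\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\us}{\underline{s}}
\newcommand{\trans}{^\top}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Large dimensional Spearman's rank correlation matrices:\\ A short proof of the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of Chen and Wang for linear spectral statistics of Spearman's correlation matrix, when the dimension is proportional to the sample size. The rank vectors are added one at a time while the spectral parameter moves along a line segment. One Taylor expansion of the resulting log-determinant yields the normality, the mean and the covariance. No estimate on extreme eigenvalues is needed as input. The theorem for Hoeffding's improved Spearman's matrix follows by an affine change of the eigenvalues.
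\end{abstract}

\section{Introduction}
Many statistics for testing dependence among $p$ features are sums of a function over the eigenvalues of a covariance or correlation matrix. We study such linear spectral statistics (LSS) for a sample of size $n$ in the regime
\begin{align}\label{regime}
n\to\infty,\qquad y_n=p/n\to y\in(0,\infty).
\end{align}
For sample covariance matrices, their limits were found by \citet{MP} and their central limit theorem (CLT) by \citet{BS04}.

Spearman's matrix is built from ranks, so it requires no moments of the data, but ranking makes the observations dependent. Its limiting spectrum is due to \citet{BZ}. \citet{BLPZ} proved the CLT for polynomials by a cumulant method. \citet{CW} proved it for analytic functions, and also treated the improved Spearman's matrix of \citet{Hoeffding}. Among other CLTs for vectors with dependent coordinates, that of \citet{GLPP} centers the statistic at its expectation and is stated for vectors that are symmetric under sign changes of the coordinates, which rank vectors are not. See \citet{YZ} for recent work on dependent coordinates by the contour method.

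The proof of \citet{CW} follows \citet{BS04}. It establishes finite-dimensional convergence and tightness of a truncated Stieltjes transform on a contour, and then computes the mean by a separate expansion. Its covariance involves products of conditional expectations of resolvents, which are evaluated by the arguments of \citet{BS04} and \citet{PZ}. Because the contour crosses the real axis, it also needs strong bounds on the extreme eigenvalues. These come from the local laws of \citet{BaoK,BaoS}.

In this paper we prove the same theorems with none of these steps. The simplification has three sources.
\begin{enumerate}
\item We write the log-determinant as a telescoping sum whose $k$th term involves only the first $k$ rank vectors. No conditional expectation of a resolvent occurs. The mean and the covariance appear together, as Riemann sums of rational functions.
\item We work only at non-real points and first obtain the CLT with a smooth cutoff. Applied to the cutoff itself, this CLT shows that there are no outlying eigenvalues. Neither tightness nor a local law is used.
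\item Rank vectors have constant length, and the resolvent has a nearly constant diagonal. Hence only the off-diagonal part of a quadratic form has to be computed, and the kurtosis of the ranks never enters.
\end{enumerate}

The ingredients have earlier sources. Adding rank-one terms successively and following a characteristic goes back to \citet{MP}. Characteristics of continuous matrix flows give local laws and CLTs in \citet{HL}, \citet{SW} and \citet{MM}. Rank-one updates with a moving real parameter form the barrier method of \citet{BSS}; see also \citet{CT}. Expanding a log-determinant into martingale differences is Girko's method of perpendiculars, used for correlation matrices by \citet{HP}. Our variance bound follows \citet{Shcherbina} and \citet{GLPP}. Almost analytic extensions were used for CLTs of this type by \citet{NY}, and the exclusion of outliers by a smooth test function is the idea of \citet{HT} and \citet{Schultz}. The contribution here is the second-order expansion along the discrete characteristic, and the resulting proof.

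Section 2 collects the standard facts that we use, and Section 3 states the theorems. Section 4 evaluates two examples, and Section 5 comments on the scope of the method. The proofs are in Section 6, with one lemma on quadratic forms in the Appendix.

\section{Preliminary result in RMT}
For a real symmetric matrix $\bA$, let $\lambda_1(\bA)\ge\lambda_2(\bA)\ge\cdots$ be its eigenvalues and $F^{\bA}$ their empirical distribution. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\av{\bA}=n^{-1}\tr\bA$. Logarithms are principal.

The Marchenko--Pastur law $F_c$ has a density on $\II_c=[(1-\sqrt c)^2,(1+\sqrt c)^2]$ and an atom of mass $(1-1/c)_+$ at zero. It satisfies
\begin{align}\label{duality}
c\int f(x)\,dF_c(x)+(1-c)f(0)=\int f(cx)\,dF_{1/c}(x).
\end{align}
For non-real $z$ put
\[
s=\int\frac{dF_c(x)}{x-z},\qquad \us=cs-\frac{1-c}{z},\qquad b=\frac1{1+cs},\qquad v=bs.
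\]
The Marchenko--Pastur equation is $z=-1/s+b$. It gives
\begin{align}\label{algebra}
b=1-cv=-z\us,\qquad \us=\frac{v}{1-v},\qquad z=1+c-cv-\frac1v .
\end{align}
Its derivative and its imaginary part give
\begin{align}\label{gap}
s'=\frac{s^2}{1-cv^2},\qquad 1-c|v|^2=|s|^2\,\frac{\Im z}{\Im s}\ge |s|\,|\Im z|.
\end{align}
Thus $v$ inverts the Joukowski map in \eqref{algebra}. It extends to a conformal map of $\mC\setminus\II_c$ onto $\{0<|v|<c^{-1/2}\}$, with $v'=v^2/(1-cv^2)$. Writing $v_j=v(z_j)$, define
\begin{align}
a_c(z)&=v+\log(1-v)+cv^2+\tfrac12\log(1-cv^2),\label{def:a}\\
V_c(z_1,z_2)&=-2\log(1-cv_1v_2)-2cv_1v_2.\label{def:V}
\end{align}

The proof of the main theorem quotes three facts from probability.
\begin{itemize}
\item \emph{Efron--Stein inequality} \citep[Section 3.1]{BLM}. If $Z$ is a square integrable function of independent variables and $Z_j$ is any function of all but the $j$th, then $\var Z\le\sum_j\E|Z-Z_j|^2$.
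\item \emph{Martingale CLT} \citep[Corollary 3.1]{HH}. If an array of real martingale differences satisfies $\sum_k\E\xi_k^4\to0$, and $\sum_k\E_{k-1}\xi_k^2$ tends in probability to a constant $\sigma^2\ge0$, then $\sum_k\xi_k$ converges in law to $N(0,\sigma^2)$.
\item \emph{Quadratic forms in independent variables} \citep[Lemma B.26]{BS10}. If $\bu$ has independent real entries of mean zero and variance one, bounded by $\sqrt3$, then every complex matrix $\bA$ satisfies
\begin{align}\label{iid}
\E|\bu\trans\bA\bu-\tr\bA|^4\le C\|\bA\|_F^4 .
\end{align}
\end{itemize}

\section{Main result}
Let $\mathbf X_1,\dots,\mathbf X_n\in\mR^p$ be i.i.d., with independent and continuously distributed coordinates. Let $r_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$, and set
\[
\bx_j=\sqrt{\frac{12}{n^2-1}}\Big(r_{ij}-\frac{n+1}2\Big)_{i=1}^n\in\mR^n,\qquad j=1,\dots,p.
\]
These are independent uniform permutations of a fixed vector. Their entries are bounded by $\sqrt3$, and
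\begin{align}\label{ranks}
\one\trans\bx_j=0,\qquad \bx_j\trans\bx_j=n,\qquad \bSig=\E\bx_j\bx_j\trans=\bI+\frac{\bI-\one\one\trans}{n-1}.
\end{align}
We assume this model and \eqref{regime} throughout, and write $y_0=1/y$.

\subsection{Gram matrix}
Let $\bg_n=p^{-1}\sum_{j=1}^p\bx_j\bx_j\trans$ and $G_n=n(F^{\bg_n}-F_{n/p})$. With $\us$ taken at $c=y_0$ and $\Delta=(1+\us)^2-y_0\us^2$, define
\begin{align*}
\mu(z)&=\frac{y_0\us^3(1+\us)}{\Delta^2}-\frac{2y_0\us^3}{\Delta(1+\us)}+\frac{\us^3}{\Delta},\\
\sigma(z_1,z_2)&=\frac{2\us'(z_1)\us'(z_2)}{(\us(z_1)-\us(z_2))^2}-\frac2{(z_1-z_2)^2}-\frac{2y_0\us'(z_1)\us'(z_2)}{(1+\us(z_1))^2(1+\us(z_2))^2}.
\end{align*}
All contours are simple, positively oriented and do not pass through $0$. The test functions are holomorphic on and inside them.

\begin{thm}\label{thm1}
Let $f_1,\dots,f_k$ be real functions on $\mR$ that are analytic near $\II_{y_0}$. Then $(\int f_j\,dG_n)_{j\le k}$ converges in law to a Gaussian vector $(G_{f_j})_{j\le k}$ with
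\begin{align*}
\E G_f&=\kappa f(0)-\frac1{2\pi i}\oint_{\CC}f(z)\mu(z)\,dz,\\
\cov(G_f,G_g)&=-\frac1{4\pi^2}\oint_{\CC_1}\oint_{\CC_2}f(z_1)g(z_2)\sigma(z_1,z_2)\,dz_1dz_2 .
\end{align*}
The contours enclose $\II_{y_0}$. Here $\kappa=1$ if $y_0<1$ and the origin is outside $\CC$, and $\kappa=0$ otherwise.
\end{thm}

\begin{remark}
This is Theorem 3.1 of \citet{CW}, with two differences. First, analyticity at $0$ is not required when $y_0>1$. Second, their arXiv statement does not display $\kappa f(0)$, so for $y_0<1$ it must be read with the origin inside $\CC$. The term comes from the null vector $\one$ of $\bg_n$. It cannot be dropped: when $\kappa=1$ and $f\equiv1$, the statistic is zero and the contour term equals $-1$.
\end{remark}

\subsection{Spearman's rank correlation matrix}
Spearman's matrix is $\brho_n=(\bx_j\trans\bx_l/n)_{j,l\le p}$. Put $T(f)=\tr f(\brho_n)-p\int f\,dF_{y_n}$.

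\begin{thm}\label{thm2}
Let $f_1,\dots,f_k$ be real analytic near the convex hull of the support of $F_y$. Then $(T(f_j))_{j\le k}$ converges in law to a Gaussian vector $(Z_{f_j})_{j\le k}$ with
\begin{align*}
\E Z_f&=-\frac1{2\pi i}\oint_{\CC}f(yz)\mu(z)\,dz,\\
\cov(Z_f,Z_g)&=-\frac1{4\pi^2}\oint_{\CC_1}\oint_{\CC_2}f(yz_1)g(yz_2)\sigma(z_1,z_2)\,dz_1dz_2 .
\end{align*}
The contours enclose the image of that convex hull under $x\mapsto x/y$.
\end{thm}

\subsection{Improved Spearman's correlation matrix}
Let $\bK_n$ be the $p\times p$ matrix of Kendall's rank correlations. Hoeffding's matrix $\tbrho_n$ is determined by
\begin{align}\label{improved}
(n+1)\brho_n=3\bK_n+(n-2)\tbrho_n .
\end{align}
Put $\widetilde T(f)=\tr f(\tbrho_n)-p\int f\,dF_{y_n}$.

\begin{thm}\label{thm3}
For $f$ and $\CC$ as in Theorem \ref{thm2}, $\widetilde T(f)-T(f)$ converges in probability to
\[
y\int(x-1)f'(x)\,dF_y(x)=-\frac1{2\pi i}\oint_{\CC}f(yz)\widetilde\mu(z)\,dz,\qquad\text{where }\widetilde\mu=\frac{\us^3(2+\us)}{\Delta}.
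\]
Hence Theorem \ref{thm2} holds for $\widetilde T$ with $\mu+\widetilde\mu$ in place of $\mu$.
\end{thm}

The last two results are Theorems 3.2 and 3.3 of \citet{CW}.

\section{Application}
We recover the limits behind the independence tests of \citet{CW}, taking $y<1$ for brevity. Write $f(1+y+2\sqrt y\cos\theta)=\hat f_0+2\sum_{k\ge1}\hat f_k\cos k\theta$. The substitution $v=-\sqrt y\,w$ turns $yz$ into $1+y+\sqrt y(w+1/w)$. Using \eqref{match} below and expanding \eqref{def:a}--\eqref{def:V} in powers of $w$, we find
\[
\E Z_f=\sum_{k\ge2}(-\sqrt y)^k\hat f_k+\sum_{k\ge1}\hat f_{2k}-2\hat f_2,\qquad \var Z_f=2\sum_{k\ge2}k\hat f_k^2 .
\]
For $f(x)=x^2$ we have $\hat f_2=y$, and the limit is $N(y^2-y,4y^2)$. For $f=\log$ we have $\hat f_k=-(-\sqrt y)^k/k$, and the limit is
\[
N\big(\tfrac32\log(1-y)+2y,\ -2\log(1-y)-2y\big).
\]
By Theorem \ref{thm3}, passing to $\tbrho_n$ shifts the two means by $2y^2$ and $-y^2/(1-y)$.

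\section{Discussion}
The proof of Theorem \ref{thm1} uses the rank vectors only through their independence, the exchangeability of their entries, \eqref{ranks} and Lemma \ref{lem:quad}. A scalar shift of the spectral parameter suffices because $\bSig$ is a multiple of the identity on $\one^\perp$. We do not treat dependent features.

The argument shows that outlying eigenvalues occur with probability $o(1)$. This is weaker than the bound $o(n^{-m})$, for every $m$, that \citet{CW} draw from the local law. It is enough here because we never need resolvent moments that stay bounded as $z$ approaches the real axis.

\section{Proof}
\subsection{Outline and main lemmas}
In this subsection and in the proofs of its two lemmas, $c=n/p$, and $s,b,v$ are taken at this ratio. For $0\le k\le p$ set
\begin{align}\label{path}
t_k=\frac kp,\qquad \bS_k=\frac1p\sum_{j\le k}\bx_j\bx_j\trans,\qquad \zeta_k=z-(1-t_k)b=-\frac1s+t_kb,
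\end{align}
and let $\bH_k=\bH_k(z)=(\bS_{k-1}-\zeta_k)^{-1}$ for $k\ge1$. The matrices $\bS_k-\zeta_k$ lead from the scalar matrix $s^{-1}\bI$ to $\bg_n-z$. Step $k$ adds $(\bx_k\bx_k\trans-b\bI)/p$, so it changes the log-determinant by about
\[
\log(1+\bx_k\trans\bH_k\bx_k/p)-b\tr\bH_k/p .
\]
Both $\bx_k\trans\bH_k\bx_k/p$ and $\tr\bH_k/p$ are close to $cs$, which is a critical point of $q\mapsto\log(1+q)-bq$. The fluctuation inherited from earlier vectors therefore cancels to first order, and a martingale difference remains.

We use the following notation for errors. Spectral parameters lie in a bounded subset of $\mC\setminus\mR$, and $\eta=|\Im z|$, or $\eta=\min_j|\Im z_j|$ if there are two. For $1\le r\le\infty$,
\[
X=O_r(\delta)\quad\text{means}\quad \|X\|_{L^r}\le C(1+\eta^{-1})^C\delta,
\]
where $C$ may depend on the bounded set, but not on $n$, the spectral parameters or any index. We write $\E_k$ for expectation given $\bx_1,\dots,\bx_k$, and put
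\[
Q_k(\bA)=\bx_k\trans\bA\bx_k-\tr\bSig\bA,\qquad Y_k(z)=\frac bp\,Q_k(\bH_k).
\]
Since $\bH_k$ depends only on $\bx_1,\dots,\bx_{k-1}$, we have $\E_{k-1}Y_k=0$.

\begin{lem}\label{lem:main}
Let $\Lambda_n(z)=\int\log(x-z)\,dG_n(x)$. Then
\begin{gather}
\Lambda_n(z)=\sum_{k=1}^pY_k(z)+a_c(z)+O_1(n^{-1/2}),\label{expansion}\\
\sum_{k=1}^p\E_{k-1}Y_k(z_1)Y_k(z_2)=V_c(z_1,z_2)+O_1(n^{-1/2}).\label{bracket}
\end{gather}
Moreover $Y_k=O_4(n^{-1/2})$, and $a_c$ and $V_c$ are $O_\infty(1)$.
\end{lem}

Its proof needs only the leading behavior of the resolvent.

\begin{lem}\label{lem:res}
We have $\av{\bH_k}=s+O_2(n^{-1})$ and $(\bH_k)_{ii}=s+O_2(n^{-1/2})$. With $s_j=s(z_j)$,
\begin{align}\label{two}
\av{\bH_k(z_1)\bH_k(z_2)}=\frac{s_1s_2}{1-t_kcv_1v_2}+O_2(n^{-1}).
\end{align}
\end{lem}

Both proofs use some deterministic bounds. By conjugation it suffices to consider $\Im z>0$. Then $\Im b<0$, so $\Im v>0$ and $\Im\zeta_k\ge\eta$. In particular $\|\bH_k\|\le\eta^{-1}$. Consider the half-plane
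\[
\Gamma_k=\{q\in\mC:\Im(\zeta_kq)\ge0\}.
\]
It contains $cs$, because $\zeta_ks=t_kv-1$. By the spectral theorem it also contains $\tr\bA(\bB-\zeta_k)^{-1}$ for all positive semidefinite $\bA,\bB$. On $\Gamma_k$ we have $|1+q|\ge\eta/|\zeta_k|$, and the real points of $\Gamma_k$ are nonnegative. Taking $k=p$ and $q=cs$ gives $|b|\le|z|/\eta$. Hence $b$, $s$, $v$, $\zeta_k$ and $1/s=b-z$ are $O_\infty(1)$, and
\begin{align}\label{taylor}
\log(1+q)\text{ is holomorphic near }\Gamma_k,\text{ and each of its derivatives is }O_\infty(1)\text{ on }\Gamma_k.
\end{align}
As $\Gamma_k$ is convex, Taylor's formula applies between any two of its points. Finally, for $0\le t\le1$ and parameters in either half-plane,
\begin{align}\label{denominators}
\frac1{1-tv}=O_\infty(1),\qquad\frac1{1-tcv_1v_2}=O_\infty(1).
\end{align}
The first bound holds because $|1-tv|=|s|\,|z-(1-t)b|\ge|s|\eta$. The second follows from \eqref{gap}.

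\subsection{Proof of Theorems \ref{thm1}--\ref{thm3}}
Here $v$ and $\us$ are taken at the limiting ratio $y_0$. By \eqref{algebra},
\[
\mu=\frac{v^3}{1-y_0v^2}\Big(\frac{y_0}{1-y_0v^2}-2y_0+\frac1{1-v}\Big),\qquad
1-y_0v_1v_2=\frac{\us(z_1)\us(z_2)(z_1-z_2)}{\us(z_1)-\us(z_2)},
\]
and $v'=\us'/(1+\us)^2$. Differentiating \eqref{def:a} and \eqref{def:V} therefore gives
\begin{align}\label{match}
\mu=-a_{y_0}',\qquad\sigma=\partial_{z_1}\partial_{z_2}V_{y_0}.
\end{align}
The function $V_{y_0}$ is holomorphic off $\II_{y_0}$ in each variable. So is $\mu$, except that for $y_0<1$ it has a simple pole of residue $-1$ at $z=0$, where $v=1$. The stated mean is thus independent of $\CC$, and we may take all contours close to $\II_{y_0}$. By the Cram\'er--Wold device, it is enough to treat one function $f$.

\medskip\noindent\textbf{Step 1. The CLT with a cutoff.}
Take a bounded open interval $J\supset\II_{y_0}$, with $0\notin\bar J$ if $y_0\ne1$, and $\delta>0$, such that $f$ is holomorphic near the closure of $\Omega=J+i(-\delta,\delta)$. Let $\chi\in C_c^\infty(J)$ take values in $[0,1]$ and equal $1$ near $\II_{y_0}$. Let $\theta\in C_c^\infty(-\delta,\delta)$ be real, even and equal to $1$ near $0$. Define
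\[
\phi(x+iu)=f(x+iu)\,\theta(u)\sum_{j=0}^m\chi^{(j)}(x)\frac{(iu)^j}{j!},\qquad\psi=\frac1\pi\partial\bar\partial\phi .
\]
Then $\phi=\chi f$ on $\mR$, and $\phi=f$ in a complex neighborhood of $\II_{y_0}$. For small $|u|$ we have $\bar\partial\phi=f\chi^{(m+1)}(iu)^m/(2\,m!)$, so $|\bar\partial\phi|\le C\eta^m$ and $|\psi|\le C\eta^{m-1}$. Fix $m$ so large that these factors absorb the powers of $\eta^{-1}$ in Lemma \ref{lem:main}.

Let $dA$ be area measure. The Cauchy--Pompeiu formula $\phi(x)=\pi^{-1}\int\bar\partial\phi(z)(x-z)^{-1}dA(z)$ and integration by parts in each half-plane give
\begin{align}\label{HS}
\int\chi f\,dG_n=-\frac1\pi\int\bar\partial\phi\,\Lambda_n'\,dA=\int\psi\Lambda_n\,dA .
\end{align}
Put $\xi_k=\int\psi Y_k\,dA$. These martingale differences are real, because $\psi$ and $Y_k$ commute with conjugation. Lemma \ref{lem:main}, Minkowski's inequality and dominated convergence as $n/p\to y_0$ give $\sum_k\E\xi_k^4=O(n^{-1})$ and the $L^1$ limits
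\[
\int\chi f\,dG_n-\sum_k\xi_k\to\int\psi\,a_{y_0}\,dA,\qquad
\sum_k\E_{k-1}\xi_k^2\to\iint\psi(z_1)\psi(z_2)V_{y_0}\,dA\,dA .
\]
By the martingale CLT, $\int\chi f\,dG_n$ is asymptotically normal with this mean and variance. To identify them, integrate by parts again, use \eqref{match}, and apply Green's formula
\[
\frac1\pi\int\bar\partial\phi\;h\,dA=-\frac1{2\pi i}\oint_{\CC}fh\,dz\qquad(h\text{ holomorphic on }\Omega\setminus\II_{y_0}).
\]
The mean becomes $-(2\pi i)^{-1}\oint_\CC f\mu\,dz$, and the variance becomes the one in Theorem \ref{thm1}.

\medskip\noindent\textbf{Step 2. Removal of the cutoff.}
Apply Step 1 to $f\equiv1$. The variance is zero by \eqref{match}. Since $\mu=O(|z|^{-3})$ at infinity, the residue theorem shows that the mean is $-1$ if $y_0<1$ and $0$ otherwise. For large $n$, the centering $n\int\chi\,dF_{n/p}$ equals $n$ if $y_0\le1$ and $p$ if $y_0>1$. Hence $N-\tr\chi(\bg_n)\to0$ in probability, where
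\[
N=n-1\ \ (y_0<1),\qquad N=n\ \ (y_0=1),\qquad N=p\ \ (y_0>1).
\]
The rank of $\bg_n$ is at most $N$, and $\chi(0)=0$ when $y_0\ne1$. Therefore
\[
N-\tr\chi(\bg_n)=\sum_{i\le N}\big(1-\chi(\lambda_i(\bg_n))\big)\ge\#\{i\le N:\lambda_i(\bg_n)\notin J\}.
\]
As $J$ can be arbitrarily close to $\II_{y_0}$, we conclude that
\begin{align}\label{outliers}
P\big(\lambda_1(\bg_n),\dots,\lambda_N(\bg_n)\in U\big)\to1\quad\text{for every neighborhood $U$ of }\II_{y_0}.
\end{align}
Choose $U$ on which $\chi=1$. On the event in \eqref{outliers}, and for large $n$, the restriction of $dG_n$ to the complement of $U$ is a unit mass at $0$ if $y_0<1$, and is zero otherwise. So $\int f\,dG_n=\int\chi f\,dG_n+\kappa f(0)$ on this event. This proves Theorem \ref{thm1}.

\medskip\noindent\textbf{Step 3. Spearman's matrix.}
Extend $f$ arbitrarily to $\mR$. The nonzero eigenvalues of $\brho_n$ and $y_n\bg_n$ agree, so \eqref{duality} gives $T(f)=\int f(y_nx)\,dG_n(x)$. Choose $\Omega$ and $\chi$ for the function $f(y\,\cdot)$, and let $h_n(x)=f(y_nx)-f(yx)$. Lemma \ref{lem:main} implies $\Lambda_n=O_1(1)$, so by \eqref{HS},
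\[
\E\Big|\int\chi h_n\,dG_n\Big|\le C\sup_\Omega(|h_n|+|h_n'|)\to0 .
\]
Since $h_n(0)=0$, Step 2 removes $\chi$, and $T(f)=\int f(yx)\,dG_n(x)+o_P(1)$. Theorem \ref{thm2} now follows from Theorem \ref{thm1}. Here $\kappa=0$, because the contour encloses the origin when $y_0<1$.

\medskip\noindent\textbf{Step 4. The improved matrix.}
For two independent uniform rankings, Spearman's $\rho$ and Kendall's $\tau$ have the classical moments \citep{Daniels}
\[
\E\rho^2=\frac1{n-1},\qquad\E\tau^2=\frac{2(2n+5)}{9n(n-1)},\qquad\E\rho\tau=\frac{2(n+1)}{3n(n-1)}.
\]
Thus $\E(3\tau-2\rho)^2=2/(n(n-1))$. The matrix $\bW=3\bK_n-2\brho_n-\bI$ has zero diagonal, so $\E\|\bW\|_F^2=O(1)$. By \eqref{improved},
\[
\tbrho_n=\brho_n+\frac{\brho_n-\bI}{n-2}-\frac{\bW}{n-2}.
\]
Let $\lambda_i$ and $\tilde\lambda_i$ be the ordered eigenvalues of $\brho_n$ and $\tbrho_n$. The Hoffman--Wielandt inequality $\sum_i(\lambda_i(\bA)-\lambda_i(\bB))^2\le\|\bA-\bB\|_F^2$ and Cauchy--Schwarz give
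\[
\sum_i\Big|\tilde\lambda_i-\lambda_i-\frac{\lambda_i-1}{n-2}\Big|\le\frac{\sqrt p\,\|\bW\|_F}{n-2}=O_P(n^{-1/2}).
\]
By this bound and \eqref{outliers}, with probability tending to one both spectra lie in a fixed compact interval on which $f$ is analytic. Taylor's formula then yields
\[
\widetilde T(f)-T(f)=\frac1{n-2}\sum_i(\lambda_i-1)f'(\lambda_i)+o_P(1)=y\int(x-1)f'(x)\,dF_y(x)+o_P(1),
\]
where the last step is Theorem \ref{thm2} for $(x-1)f'(x)$. Finally, \eqref{algebra} gives $\widetilde\mu=(\us-v)'=((1-yz)\us)'$, and \eqref{duality} gives $\us(z)=\int(x/y-z)^{-1}dF_y(x)$. Integration by parts and Cauchy's formula show that
\[
-\frac1{2\pi i}\oint_\CC f(yz)\widetilde\mu\,dz=-\frac y{2\pi i}\oint_\CC(yz-1)f'(yz)\us\,dz=y\int(x-1)f'(x)\,dF_y(x).
\]
This proves Theorem \ref{thm3}.\qed

\subsection{Proof of Lemma \ref{lem:main}}
\noindent\textbf{Step 1. The conditional covariance.}
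Let $\varepsilon_k=Q_k(\bH_k)/p$, so that $Y_k=b\varepsilon_k$. We apply Lemma \ref{lem:quad} to $\eta\bH_k$, conditionally on $\bx_1,\dots,\bx_{k-1}$. By \eqref{q4}, both $\varepsilon_k$ and $Y_k$ are $O_4(n^{-1/2})$. Lemma \ref{lem:res} gives $d(\bH_k)^2\le\sum_i|(\bH_k)_{ii}-s|^2=O_1(1)$. Hence \eqref{qcov} and Lemma \ref{lem:res} yield
\[
\E_{k-1}Y_k(z_1)Y_k(z_2)=\frac2p\Big(\frac{cv_1v_2}{1-t_kcv_1v_2}-cv_1v_2\Big)+O_1(n^{-3/2}).
\]
The main terms form a Riemann sum for
\[
2\int_0^1\Big(\frac{cv_1v_2}{1-tcv_1v_2}-cv_1v_2\Big)dt=V_c(z_1,z_2).
\]
By \eqref{denominators}, the integrand and its $t$-derivative are $O_\infty(1)$. This proves \eqref{bracket} and $V_c=O_\infty(1)$. The variables $Y_k^2-\E_{k-1}Y_k^2$ are orthogonal and $O_2(n^{-1})$, so we also have
\begin{align}\label{squares}
\sum_kY_k(z)^2=V_c(z,z)+O_1(n^{-1/2}).
\end{align}

\medskip\noindent\textbf{Step 2. One increment.}
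Assume $\Im z>0$. Let $L_k=\tr\log(\bS_k-\zeta_k)$ and $q=\bx_k\trans\bH_k\bx_k/p$. The determinant formula for a rank-one update gives
\[
L_k-\tr\log(\bS_{k-1}-\zeta_k)=\log(1+q).
\]
No multiple of $2\pi i$ appears. Indeed, as functions of a free variable $\zeta_k$ in the upper half-plane, both sides are continuous and vanish at $i\infty$. Next, $\zeta_{k-1}=\zeta_k-b/p$, and the segment between these two points has imaginary part at least $\eta$. Taylor's formula for each eigenvalue gives
\[
L_{k-1}-\tr\log(\bS_{k-1}-\zeta_k)=cb\av{\bH_k}-\frac{cb^2}{2p}\av{\bH_k^2}+O_\infty(n^{-2}).
\]
Since $\bH_k\one=-\one/\zeta_k$, \eqref{ranks} shows that
\begin{align}\label{qdec}
q=\varepsilon_k+c\av{\bH_k}+\frac{n}{p(n-1)}\Big(\av{\bH_k}+\frac1{\zeta_k}\Big).
\end{align}
Thus $q-cs-\varepsilon_k$ is both $O_2(n^{-1})$ and $O_\infty(1)$. It follows that $(q-cs)^2-\varepsilon_k^2$ and $|q-cs|^3$ are $O_1(n^{-3/2})$. By \eqref{taylor},
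\[
\log(1+q)=\log(1+cs)+b(q-cs)-\tfrac12Y_k^2+O_1(n^{-3/2}).
\]
Insert \eqref{qdec} and subtract the expansion of $L_{k-1}$. The two terms $cb\av{\bH_k}$ cancel. Every remaining trace carries a factor $1/p$, so Lemma \ref{lem:res} is accurate enough to replace it. With $b/\zeta_k=-v/(1-t_kv)$ we obtain
\begin{align}\label{increment}
L_k-L_{k-1}={}&\log(1+cs)-cv+Y_k-\tfrac12Y_k^2\notag\\
&+\frac1p\Big(v-\frac v{1-t_kv}+\frac{cv^2}{2(1-t_kcv^2)}\Big)+O_1(n^{-3/2}).
\end{align}

\medskip\noindent\textbf{Step 3. Summation.}
We have $L_p=\tr\log(\bg_n-z)$ and $L_0=n\log(1/s)$. Moreover,
\[
\log(1/s)+c^{-1}\log(1+cs)-v=\int\log(x-z)\,dF_c(x).
\]
Indeed, the derivative of the left side is $-s'(1-cv^2)/s=-s$, and both sides are $\log(-z)+o(1)$ as $z\to i\infty$. Now sum \eqref{increment} over $k$, use \eqref{squares}, and replace the Riemann sum by its integral using \eqref{denominators}. This gives
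\[
\Lambda_n=\sum_kY_k-\tfrac12V_c(z,z)+\int_0^1\Big(v-\frac v{1-tv}+\frac{cv^2}{2(1-tcv^2)}\Big)dt+O_1(n^{-1/2}).
\]
The integral is $O_\infty(1)$ and equals $v+\log(1-v)-\frac12\log(1-cv^2)$. So the two deterministic terms add up to $a_c(z)$, which proves \eqref{expansion} and $a_c=O_\infty(1)$.\qed

\subsection{Proof of Lemma \ref{lem:res}}
Fix $k$ and drop it from $\bH_k,\zeta_k,t_k,\Gamma_k$. In Steps 1 and 2 assume $\Im z>0$. For $j<k$ put
\[
\bR_j=(\bS_{k-1}-\bx_j\bx_j\trans/p-\zeta)^{-1},\qquad q_j=\bx_j\trans\bR_j\bx_j/p,\qquad\hat q_j=\tr(\bSig\bR_j)/p .
\]
The matrix $\bR_j$ is independent of $\bx_j$, and $q_j,\hat q_j\in\Gamma$. The Sherman--Morrison formula reads
\begin{align}\label{SM}
\bH=\bR_j-\frac{\bR_j\bx_j\bx_j\trans\bR_j}{p(1+q_j)}.
\end{align}

\medskip\noindent\textbf{Step 1. The variance.}
Let $\bD$ be a non-random real symmetric matrix, and put $\bA_j=\bR_j\bD\bR_j$. The variable $Z_j=\tr\bD\bR_j-\tr(\bSig\bA_j)/(p(1+\hat q_j))$ does not depend on $\bx_j$. By \eqref{SM},
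\[
\tr\bD\bH-Z_j=-\frac{Q_j(\bA_j)}{p(1+q_j)}+\frac{\tr(\bSig\bA_j)\,Q_j(\bR_j)}{p^2(1+q_j)(1+\hat q_j)}=O_2\big(\|\bD\|_F/n\big).
\]
For the last bound use \eqref{q2}, together with $\|\bA_j\|_F\le\eta^{-2}\|\bD\|_F$, $\|\bR_j\|_F\le\sqrt n/\eta$ and $\|\bSig\|_F\le\sqrt{2n}$. The Efron--Stein inequality now gives
\[
\tr\bD\bH-\E\tr\bD\bH=O_2\big(\|\bD\|_F/\sqrt n\big).
\]
Let $h=\E\av{\bH}$. By exchangeability, $\E\bH_{ii}=h$ for every $i$. Choosing $\bD=\bI/n$ and $\bD=\mathbf e_i\mathbf e_i\trans$, we get
\[
\av{\bH}=h+O_2(n^{-1}),\qquad\bH_{ii}=h+O_2(n^{-1/2}).
\]

\medskip\noindent\textbf{Step 2. The expectation.}
The matrix $\bH-\bR_j$ has rank one, and $\bSig-\bI$ has trace norm $2$. Hence $\hat q_j=c\av{\bH}+O_\infty(n^{-1})$. So $q_j-ch$ is $O_2(n^{-1/2})$ and has expectation $O_\infty(n^{-1})$. By \eqref{SM},
\[
1+\zeta\av{\bH}=\av{\bS_{k-1}\bH}=\frac1n\sum_{j<k}\frac{q_j}{1+q_j}.
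\]
Expand each summand to first order at $ch\in\Gamma$ and take expectations. Since $(k-1)c/n=t-1/p$, the result is $P(h)=O_\infty(n^{-1})$, where $P(u)=(1+\zeta u)(1+cu)-tu$. By \eqref{path}, $P(s)=0$. Therefore
\[
P(h)=(h-s)\big(c\zeta h+c\zeta s+\zeta+c-t\big).
\]
The second factor has imaginary part at least $\eta$, because $ch,cs\in\Gamma$. Thus $h=s+O_\infty(n^{-1})$, which proves the first two claims.

\medskip\noindent\textbf{Step 3. Two resolvents.}
By \eqref{path},
\[
\zeta(z_1)-\zeta(z_2)=\frac{s_1-s_2}{s_1s_2}\,(1-tcv_1v_2),
\]
and the same formula with $t=1$ gives $z_1-z_2$. Let $e(z)=\av{\bH(z)}-s(z)$, which is holomorphic off $\mR$ and $O_2(n^{-1})$. For $z_1\ne z_2$ the resolvent identity gives
\[
\av{\bH(z_1)\bH(z_2)}=\frac{s_1s_2}{1-tcv_1v_2}+\frac{1-cv_1v_2}{1-tcv_1v_2}\cdot\frac{e(z_1)-e(z_2)}{z_1-z_2}.
\]
The last quotient is $O_2(n^{-1})$. This is immediate if $|z_1-z_2|\ge\eta/4$, and otherwise follows from Cauchy's formula on the circle $|w-z_1|=\eta/2$. Now \eqref{denominators} gives \eqref{two}, and the case $z_1=z_2$ follows by continuity.\qed

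\appendix
\section{Auxiliary lemma}
Let $\bx=(x_1,\dots,x_n)\trans$ be one standardized rank vector, with $n\ge4$. For a complex symmetric matrix $\bA$, put $Q(\bA)=\bx\trans\bA\bx-\tr\bSig\bA$ and $d(\bA)^2=\sum_i|\bA_{ii}-\av{\bA}|^2$. All constants in this appendix are absolute.

\begin{lem}\label{lem:quad}
For non-random complex symmetric $\bA$ and $\bB$,
\begin{align}
\E|Q(\bA)|^2&\le C\|\bA\|_F^2,\label{q2}\\
\E|Q(\bA)|^4&\le Cn^2\|\bA\|^4.\label{q4}
\end{align}
If $\|\bA\|,\|\bB\|\le1$, then
\begin{align}\label{qcov}
\E Q(\bA)Q(\bB)=2n\big(\av{\bA\bB}-\av{\bA}\av{\bB}\big)+O\big(1+\sqrt n\,d(\bA)+\sqrt n\,d(\bB)\big).
\end{align}
\end{lem}

\begin{proof}
Let $\alpha=\E x_1^2x_2^2$, $\beta=\E x_1^2x_2x_3$ and $\gamma=\E x_1x_2x_3x_4$. Multiply $\sum_ix_i^2=n$ by $x_1^2$, and $\sum_ix_i=0$ by $x_1^2x_2$ and by $x_1x_2x_3$. Taking expectations,
\[
\E x_1^4+(n-1)\alpha=n,\qquad\E x_1^3x_2+\alpha+(n-2)\beta=0,\qquad3\beta+(n-3)\gamma=0 .
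\]
The entries are bounded, so $\alpha=1+O(n^{-1})$, $\beta=O(n^{-1})$ and $\gamma=O(n^{-2})$.

Write $\bA=\av{\bA}\bI+\bD_A+\bA^\circ$, where $\bD_A$ is diagonal with trace zero and $\bA^\circ$ has zero diagonal. Then $Q(\bI)=0$, and
\[
\E|Q(\bD_A)|^2=(\E x_1^4-\alpha)\,d(\bA)^2\le Cd(\bA)^2 .
\]
For $i\ne j$ and $k\ne l$, checking the cases of zero, one or two common indices gives
\[
\E x_ix_jx_kx_l=\gamma+(\beta-\gamma)(\delta_{ik}+\delta_{il}+\delta_{jk}+\delta_{jl})+(\alpha-2\beta+\gamma)(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\]
Hence $\E(\bx\trans\bA^\circ\bx)(\bx\trans\bB^\circ\bx)$ equals
\[
\gamma(\one\trans\bA^\circ\one)(\one\trans\bB^\circ\one)+4(\beta-\gamma)\one\trans\bA^\circ\bB^\circ\one+2(\alpha-2\beta+\gamma)\tr\bA^\circ\bB^\circ .
\]
Since $\|\bA^\circ\|\le2\|\bA\|$ and $\tr\bSig\bA^\circ=O(\|\bA\|)$, we obtain
\[
\E Q(\bA^\circ)Q(\bB^\circ)=2\tr\bA^\circ\bB^\circ+O(\|\bA\|\|\bB\|).
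\]
Taking $\bB=\overline{\bA}$ and using $d(\bA)\le\|\bA\|_F$ proves \eqref{q2}. For \eqref{qcov}, note that
\[
\tr\bA^\circ\bB^\circ=n\av{\bA\bB}-n\av{\bA}\av{\bB}-\tr\bD_A\bD_B .
\]
By Cauchy--Schwarz and \eqref{q2}, the last trace and all covariances involving $Q(\bD_A)$ or $Q(\bD_B)$ are $O(\sqrt n\,d(\bA)+\sqrt n\,d(\bB))$.

For \eqref{q4} we use the coupling of \citet{Hajek}. Build $\bx$ from the ranks $r_i$ of independent uniform variables $U_1,\dots,U_n$ on $[0,1]$, and put $u_i=\sqrt{12}(U_i-1/2)$. Then
\[
x_i=\sqrt{\frac{n-1}{n+1}}\,\sqrt{12}\Big(\frac{r_i-1}{n-1}-\frac12\Big),
\]
and given $U_i$, the variable $r_i-1$ is binomial with parameters $n-1$ and $U_i$. Hence $\E|x_i-u_i|^4\le Cn^{-2}$, and $\E\|\bx-\bu\|^4\le n\sum_i\E|x_i-u_i|^4\le C$. Both vectors have length at most $\sqrt{3n}$, so
\[
|Q(\bA)|\le|\bu\trans\bA\bu-\tr\bA|+C\sqrt n\,\|\bA\|\,\|\bx-\bu\|+2\|\bA\| .
\]
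Now \eqref{iid} gives \eqref{q4}.
\end{proof}

\end{document}
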